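\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\ec}{\epsilon_c}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Replica Symmetry up to the AT Line in Hopfield Networks of Large Finite Connectivity, at Small Load and Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hopfield model with $p\ge3$ random patterns on a random graph whose mean connectivity $c$ is large but independent of the system size. We take $c/p\ge\log c-O(1)$ and temperatures $T\le c^{-1/4}$. In this region we prove that the replica symmetric (RS) solution of Wemmenhove and Coolen is exact on the stable side of an explicit de Almeida--Thouless (AT) line. On the other side the retrieval state is not pure: revealing an arbitrarily small fraction of the neurons shifts the magnetizations of a finite fraction. A band around the line, which shrinks as $c$ grows, is left undecided. The line meets $T=0$ at $c/p=\log(4c/\pi^2)$. On the stable side of this point the RS equations with integer fields give the exact ground state energy.
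\end{abstract}

\section{Introduction}

An attractor neural network stores patterns as low-lying states of a disordered spin system \cite{Ho}. The replica method gave the phase diagram of such networks first for full connectivity \cite{AGS}, and then for diluted graphs with diverging degree \cite{WS}. Wemmenhove and Coolen \cite{WC} treated a fixed mean number $c$ of connections per neuron. They derived RS equations for the field distributions on the $2^p$ sublattices and solved them at $T=0$. They expected this solution to be exact for small load $\alpha=p/c$, and left the AT line \cite{AT} as an open problem. Here `small' must depend on $c$, because for $c=\infty$ the RS retrieval state is unstable at $T=0$ for every $\alpha>0$.

Existing rigorous results do not decide the matter. For the Sherrington--Kirkpatrick model the AT line is now known to be exact \cite{To,Lo}. The free energy of the fully connected Hopfield model has been determined \cite{Ali}, and diluted versions were analysed for diverging degree \cite{BG}. At finite connectivity, replica symmetry has been proved in paramagnetic phases \cite{GT,CO}, and at weak coupling or subcritical degree \cite{BCS}. The interpolation bounds of \cite{PT}, and the proof of the M\'ezard--Parisi formula in \cite{OA}, need independent couplings with a positivity property, which Hebbian couplings lack. Strongly magnetized phases with couplings of both signs have been controlled through spectral conditions on small sets \cite{PS}, but these are not designed to locate a transition. The closest prediction is the non-rigorous cavity calculation of Parisi, Ricci-Tersenghi and Rizzo \cite{PRR}, for the Bethe lattice spin glass in a field. Our zero temperature constant is the one given by their equation (27) if the other patterns are treated as independent Gaussian noise.

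In this paper we determine where the solution of \cite{WC} is exact, for large fixed $c$, $3\le p\le c/(\log c-O(1))$ and $T\le c^{-1/4}$. The boundary is located up to an error that vanishes as $c\to\infty$, but inside it the RS formulae hold without any error at finite $c$. In particular, the retrieval state stays pure down to $T=0$ up to the load
\[
\alpha=\frac{1}{\log(4c/\pi^2)+o(1)} .
\]
The main tool is an exact identity for the symmetrized relative entropy between the two laws obtained by fixing one neuron to $+1$ or to $-1$. On a tree this quantity is additive over branches \cite{FK}. We use stochastic stability, in the spirit of \cite{AC}, to obtain additivity on the graph without assuming that the neighbours are independent. No interpolation bound and no ultrametricity is needed.

\section{Model Definitions and Results}

Each neuron $i\le N$ carries an independent uniform vector $\xi_i\in\{-1,1\}^p$ of pattern bits. Each pair is joined by a bond with probability $c/N$, independently. The energy is $-c^{-1}\sum_{\rm bonds}J_{ij}\sigma_i\sigma_j$, with $J_{ij}=\xi_i\cdot\xi_j$ and $\sigma_i=\pm1$. We put $\beta=1/T$ and $b=\beta/c$, so our fields are $c$ times those of \cite{WC}.

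After a gauge transformation we may assume $\xi_i^1=1$ for all $i$. We call $\xi_i$ the \emph{type} (sublattice) of $i$. For any type $\xi$ and a uniform type $\xi'$, the coupling $J=\xi\cdot\xi'$ is distributed as $1$ plus a sum of $p-1$ fair signs. The \emph{retrieval state} $\bra\cdot\ket$ is the Gibbs measure conditioned on $\sum_i\sigma_i\ge0.9N$. The \emph{bare field} of $i$ is $H_i=\sum_{j\sim i}J_{ij}$, and $\tau_i=\sgn H_i$, with $\sgn0=1$.

Define
\[
U_K(h)=\frac1b\tanh^{-1}[\tanh bK\tanh bh]=\frac12\int_{-K}^{K}\tanh b(h+x)\,dx .
\]
At $T=0$ this is $\sgn(Kh)\min(|K|,|h|)$. The RS equations of \cite{WC} ask for laws $W_\xi$ such that
\begin{equation}\label{rs}
h=\sum_{j=1}^{{\rm Poisson}(c)}U_{\xi\cdot\xi_j}(h_j)\quad\mbox{has law }W_\xi ,
\end{equation}
where the pairs $(\xi_j,h_j)$ are independent, $\xi_j$ is uniform and $h_j\sim W_{\xi_j}$. The same sum defines $\tau=\sgn\sum_j\xi\cdot\xi_j$ jointly with $h$. We call $(W_\xi)$ a \emph{retrieval solution} if, for every $\xi$,
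\begin{equation}\label{retr}
c\,\E|U_J(h')-J\tau'|\le c^{0.4}\sqrt p .
\end{equation}
Here $\xi'$ is uniform, $J=\xi\cdot\xi'$, and $(h',\tau')$ is generated by \eqref{rs} at type $\xi'$. This condition says that almost all neurons are frozen along their bare field.

To test purity, let $S$ contain each neuron independently with probability $\gamma$, and put
\[
\Delta=\lim_{\gamma\downarrow0}\limsup_{N\to\infty}\frac1N\sum_i
\E\Bigl\bra\bigl(\bra\sigma_i\,|\,\sigma_S\ket-\bra\sigma_i\ket\bigr)^2\Bigr\ket .
\]
This is the Edwards--Anderson parameter, defined by infinitesimal pinning, minus the mean overlap of two replicas. Finally let $\mathcal L(x)=\coth x-1/x$, let $z$ be a standard Gaussian, and set
\begin{equation}\label{Lambda}
a=\sqrt{\frac{c}{2\pi}}\,e^{-c/2p},\qquad \kappa=\frac{\sqrt p}{cT},\qquad
\Lambda=2a\,\E\bigl[z\,\mathcal L(2\kappa z)\bigr].
\end{equation}
We shall see that $\Lambda$ is asymptotically $c\,\E U_J'(h)^2$, so $\Lambda=1$ is the AT line. As $T\downarrow0$, $\Lambda$ increases to $(2/\pi)\sqrt c\,e^{-c/2p}$.

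\begin{theorem}\label{main}
Fix $\varepsilon>0$ and $A<\infty$. There is $c_0$ such that the following holds whenever $c\ge c_0$, $p\ge3$, $c/p\ge\log c-A$ and $0<T\le c^{-1/4}$.

{\rm(a)} Let $\Lambda\le1-\varepsilon$. There is exactly one retrieval solution, and $W_\xi=W$ does not depend on $\xi$. We have $\Delta=0$. As $N\to\infty$, any fixed number of uniformly chosen spins become independent in the retrieval state, and the empirical law of $b^{-1}\tanh^{-1}\bra\sigma_i\ket$ on each sublattice tends to $W$. The free energy per neuron of the unconditioned model tends in probability to $f$, where
\begin{equation}\label{f}
-\beta f=\E\log2\cosh bh+\frac c2\,\E\log\frac{(1-\theta^2m^2)\cosh bJ}{1+\theta mm'} .
\end{equation}
Here $\theta=\tanh bJ$, $m=\tanh bh$, $m'=\tanh bh'$, and $J$ and $h,h'\sim W$ are independent.

{\rm(b)} If $\Lambda\ge1+\varepsilon$, then $\Delta>0$.
\end{theorem}

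\begin{theorem}\label{zero}
Fix $\varepsilon>0$ and $A<\infty$. Let $c$ be large enough and $p\ge3$.

{\rm(a)} If $c/p\ge\log(4c/\pi^2)+\varepsilon$, the conclusions of Theorem \ref{main}(a) hold for all $0<T\le c^{-1/4}$. At $T=0$ there is exactly one retrieval solution. It is supported on the integers, and the ground state energy per neuron tends to the value \eqref{ground} below.

{\rm(b)} If $\log c-A\le c/p\le\log(4c/\pi^2)-\varepsilon$, then $\Delta>0$ for all $0<T\le\delta\sqrt p/c$, where $\delta>0$ depends only on $\varepsilon$.
\end{theorem}

Formula \eqref{f} is the RS free energy of \cite{WC}. Parts (b) assert loss of purity in the sense $\Delta>0$. We do not prove there that the overlap distribution is non-trivial, or that \eqref{f} is false.

It suffices to argue along a sequence of parameters with $c\to\infty$, on which $a$ converges in $[0,\infty)$ and $\kappa$ converges in $[0,\infty]$. We write $C$ for constants that are uniform along the sequence, and $\ec$ for quantities that tend to zero along it. The limit $N\to\infty$ is always taken first.

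\section{Fields near Zero}

Only neurons with a small field can transmit a perturbation, so we need the density of fields near zero. Put
\[
t=\min\Bigl(\frac1p,\frac{4\log c}{c}\Bigr),\qquad \hat x=1+\frac{|x|}{\sqrt p}.
\]
Call a random triple $(J,\tau,u)$ \emph{regular} if $J$ has the law above, $\tau\in\{-1,0,1\}$ is independent of $J$, and
\[
\P(\tau\ne1)\le c^{-0.49},\qquad |u|\le|J|,\qquad c\,\E|u-J\tau|\le c^{0.4}\sqrt p .
\]
A \emph{regular sum} is a sum of Poisson$(c)$ independent copies of such a $u$. Regularity is preserved by mixtures of laws, and by convex combinations of two $u$'s with the same $(J,\tau)$. The limiting bare field $H$ is a regular sum: take $u=J$ and $\tau=1$.

\begin{lemma}\label{local}
The following hold uniformly over regular sums $h$, also at $T=0$.

{\rm(i)} $\E e^{-th}\le Ce^{-tc/2}\le Cc^{-1/2}$, and $\P(|h|\le R)\le Cc^{-1}(1+R\sqrt t)$ for $R\le1/t$.

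{\rm(ii)} Let $|K|\le p$, and let $g$ be log-concave with $0\le g\le|U_K'|$. Then
\begin{align}
c\,\E g(h+z)&\le e^{-tz}\Bigl[\frac{a}{\sqrt p}\int g+\ec\hat K^2\Bigr]&&(z\in\mathbb R),\label{upper}\\
c\,\E g(h+z)&=\frac{a}{\sqrt p}\int g+O(\ec\hat K^2\hat z)&&(|z|\le3p).\label{flat}
\end{align}
\end{lemma}

The proof is in Appendix A. By (i), $\P(H<0)\le Cc^{-1/2}$. Hence the triple $(J,\tau',U_J(h'))$ in \eqref{retr} is regular.

The function $|U_K'|$ is the convolution of $\mathbf 1_{[-|K|,|K|]}$ with $\frac b2\cosh^{-2}bx$. It is therefore log-concave, with integral $2|K|$ and maximum $\tanh b|K|$. Direct integration gives $\int U_K'^2=2K\mathcal L(2bK)$. We put
\begin{equation}\label{w}
w(K)=\frac a{\sqrt p}\int U_K'^2\le C\hat K,\qquad\mbox{so that}\qquad \E w(J)=\Lambda+\ec .
\end{equation}
The last relation follows from the central limit theorem, since $p\to\infty$ unless $a\to0$.

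We also need to know roughly where the Gibbs measure lives. The next lemma is proved in Appendix B.

\begin{lemma}\label{apriori}
With probability $1-O(1/N)$ the following hold. Configurations whose $p$ pattern overlaps all lie in $(-0.9,0.9)$ have exponentially small Gibbs weight. Given $\sum_i\sigma_i\ge0.8N$, it is exponentially unlikely that $\sigma_i\ne\tau_i$ for more than $c^{-0.61}N$ neurons.
\end{lemma}

In particular, bounded changes of the cut-off $0.9N$ are immaterial.

\section{Cavity Analysis without the RS Ansatz}

\subsection{Stable Sequences of Systems}

A \emph{system} is a finite network together with a set $S$ of neurons, a list of probes, and a positive weight $\omega(\sigma_S)$. A \emph{probe} of kind $(\xi,K)$, with $K$ an integer and $|K|\le p$, is a term $bK\sigma_j$ in the Boltzmann exponent, where $j$ has type $\xi$. The measure of the system is its retrieval state multiplied by $\omega$ and normalized.

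We call $s=\sigma_S$ the \emph{state} and write $G$ for its law. The conditional magnetization $m_i(s)=\tanh bh_i(s)$ does not depend on $\omega$. The \emph{reading} of a probe $K$ on $j$ is $(h_j(s)-K,\tau_j)$, which records the field with that probe removed.

Fix a function $\bar m_i\in[-1,1]$ of a ball of fixed radius around $i$, and put $X(s)=N^{-1}\sum_i(m_i(s)-\bar m_i)^2$. Let $Y(s)$ consist of $X(s)$ and, for each kind, the empirical law of the readings. We use the bounded Lipschitz metric in the variable $\tanh bh$, so that $Y$ ranges over a compact space.

An \emph{insertion} adds finitely many probes or bonds at uniformly chosen neurons of prescribed types, or adds a neuron with Poisson$(c)$ uniformly chosen neighbours. It leaves $\omega$ unchanged. A sequence of random systems is \emph{stable} if it has the following properties in the limit.

\begin{itemize}
\item[(S1)] Inserting probes or a neuron, and marking them, gives the same law for the marked network and its measure as marking uniformly chosen existing ones. For bonds the Mecke formula holds. That is, inserting $k$ bonds from a uniform neuron $v$ to a class of types of density $\pi$ is equivalent to summing over ordered $k$-tuples of distinct neighbours of $v$ in that class, with weight $(c\pi)^{-k}$.
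\item[(S2)] Given $s$, any fixed number of uniformly chosen spins are independent. The fraction of neurons with $\sigma_i\ne\tau_i$ is at most $c^{-0.61}$. Averages of local functions of the network obey the law of large numbers.
\item[(S3)] $Y(s)$ tends in probability to a constant $(X,(\nu_{\xi,K}))$.
\end{itemize}

\begin{proposition}\label{stable}
In the original model let $S$ have density $\gamma_N\to0$, with $N\gamma_N\to\infty$. Take any subsequence along which $\E\bra X\ket$ converges. There is a probability law $\Pi$ on the values of $Y$ such that $\int X\,d\Pi\ge\lim\E\bra X\ket$, and every point in the support of $\Pi$ is the limit in {\rm(S3)} of a stable sequence.
\end{proposition}

\begin{proof}
Take $N+{\rm Poisson}(n)$ neurons with bond probability $c/N$, and Poisson$(n)$ uniformly placed probes of each kind. The law of the original spins changes by a density between $e^{-2bL}$ and $e^{2bL}$, where $L$ is the total absolute strength added, and $\E L=O(n)$. So for fixed $n$ every statement whose probability tends to one as $N\to\infty$ survives. It also survives multiplication by weights that are bounded uniformly in $N$.

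This gives (S2). Indeed, conditional independence in the original model is the pinning lemma \cite{Mo}. By the chain rule, the conditional mutual information between $k$ random spins and one more, summed over the possible sizes of $S$, is at most $k\log2$. Moreover $\max_l\P(|S|=l)\to0$.

By conditional independence, an insertion changes $m_i(s)$ by $o(1)$ at any other uniformly chosen or probed neuron. It therefore changes $X$ by $o(1)$ and $Y$ by $O(1/n)+o(1)$, in probability. Shifting a Poisson$(n)$ variable by a fixed amount changes its law by $O(n^{-1/2})$ in total variation. By exchangeability and the independence of bonds, (S1) holds as $N\to\infty$ and then $n\to\infty$.

Next use the weight $e^{n^2X}$, and denote the resulting average by $\bra\cdot\ket_1$. This preserves (S1) and (S2). Write $\bra\cdot\ket_0$ for the enlarged system without weight. By convexity and the density bound,
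\[
\E\bra X\ket_1\ge n^{-2}\,\E\log\bra e^{n^2X}\ket_0\ge\E\bra X\ket-O(1/n)-o(1).
\]
Let $\Pi$ be a limit of the laws of $Y$ under $\E\bra\cdot\ket_1$, as $N\to\infty$ and then $n\to\infty$ along subsequences.

Fix $Y_0$ in the support of $\Pi$ and $\eta>0$, and let $\rho(s)$ be the distance from $Y(s)$ to $Y_0$. There is $\delta=\delta(\eta)>0$ such that eventually $\bra\mathbf 1\{\rho<\eta/2\}\ket_1\ge\delta$ with probability at least $\delta$. Take $\omega=e^{n^2X-r\rho}$, and reweight the law of the system by the normalized version of
\[
\psi=\min\Bigl\{1,\Bigl(2+\frac{\log\bra e^{-r\rho}\ket_1}{r\eta}\Bigr)_+\Bigr\}.
\]
For large $r$ we have $\E\psi\ge\delta$. Where $\psi>0$ we have $G(\rho>3\eta)\le e^{-r\eta}$. Under an insertion, $\log\omega$ changes by $O(r/n)+o(1)$ and $\psi$ changes by $O(1/r\eta)$, in probability. Now let $\eta\to0$, choosing for each $\eta$ first $r$, then $n$, then $N$ large enough. The resulting sequence is stable, with limit $Y_0$.
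\end{proof}

The weights are only a device of the proof. The inequality for $X$ will carry our conclusions back to the unperturbed model.

\subsection{An Exact Identity for the Response}

Fix a stable sequence. Let $0$ be a uniform neuron of type $\xi$, with conditional field $h(s)$, bare field $H$ and unconditional magnetization $\tanh by$. Let $P_\pm$ be the law of $s$ given $\sigma_0=\pm1$, and define
\[
\Psi[F]=\int F(h(s),H)\,(dP_+-dP_-),\qquad \Psi=\Psi[h].
\]
By Bayes' rule $dP_+/dP_-=e^{2b(h(s)-y)}$. Hence $2b\Psi$ is the symmetrized relative entropy of $P_+$ and $P_-$, and $\Psi[F]\ge0$ whenever $F$ increases with $h$.

A probe $K$ on neuron $0$ changes the law of $s$ into
\begin{equation}\label{mix}
P_-+\tfrac12[1+\tanh b(y+K)]\,(P_+-P_-).
\end{equation}
By (S1) and (S3) its reading has the limiting law $\nu_{\xi,K}$. Subtracting the cases $K$ and $-K$ gives
\begin{equation}\label{one}
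\int F(h)\,d(\nu_{\xi,K}-\nu_{\xi,-K})=\lim\E\,U_K'(y)\Psi[F].
\end{equation}

We can also view neuron $0$ as inserted, with neighbours $j$ and couplings $J_j=\xi\cdot\xi_j$. Fixing $\sigma_0=\pm1$ then amounts to inserting the probes $(\xi_j,\pm J_j)$. By (S2), $h(s)=\sum_jU_{J_j}(h_j(s))+o(1)$, where the $h_j(s)$ are the readings of these probes. By (S1) these are uniformly chosen probes, and by (S3) their readings are asymptotically independent. Therefore
\begin{equation}\label{two}
\lim\E\int F(h(s),H)\,dP_\pm=\E F\Bigl(\sum_ju_j^\pm,\sum_jJ_j\Bigr),
\end{equation}
where $u_j^\pm=U_{J_j}(h_j)$ and $(h_j,\tau_j)\sim\nu_{\xi_j,\pm J_j}$. The field is thus compound Poisson under both conditional laws, whether or not replica symmetry holds.

\begin{lemma}\label{probe}
The triples $(J_j,\tau_j,u_j^\pm)$ are regular.
\end{lemma}

This is proved in Appendix C. Define
\[
d(\xi,K)=\int U_K\,d(\nu_{\xi,K}-\nu_{\xi,-K}),\quad
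D=\max_\xi c\,\E\,d(\xi',J),\quad D_1=\max_\xi c\,\E\hat J\,d(\xi',J),
\]
with $\xi'$ uniform and $J=\xi\cdot\xi'$. By \eqref{one}, given $\xi'$ the function $q(z)=\P(u^+>z)-\P(u^->z)$ is non-negative. It is supported on $|z|\le|J|$ and has integral $d(\xi',J)$. Interpolate linearly between the two Poisson intensities in \eqref{two} and differentiate. This gives our basic identity:
\begin{equation}\label{identity}
\lim\E\Psi[F]=\int_0^1\!dr\;c\,\E\int\!dz\;q(z)\,\partial_hF(h_r+z,H_r+J).
\end{equation}
Here $h_r$ is a regular sum, $H_r$ is the sum of its couplings, and both are independent of $\xi'$. In particular $\lim\E\Psi\le D$.

Put $V_i=\Var_Gm_i(s)$. Then $V_0=\Cov(\sigma_0,m_0(s))=\frac12(1-\tanh^2by)\Psi[\tanh bh]$. Hence, for every type,
\begin{equation}\label{V}
\limsup\E V_0\le bD .
\end{equation}

\subsection{Contraction up to the AT Line}

\begin{proposition}\label{contract}
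For every stable sequence, type $\xi$ and integer $|K|\le p$,
\begin{equation}\label{star}
c\,d(\xi,K)\le w(K)D+\ec\hat K^2D_1 .
\end{equation}
Consequently $D=0$ if $\Lambda\le1-\varepsilon$ and $c$ is large.
\end{proposition}

\begin{proof}
Averaging \eqref{star} gives $D\le(\Lambda+\ec)D+\ec D_1$ and $D_1\le CD+\ec D_1$, which force $D=0$. It remains to prove \eqref{star}. We may take $K>0$. By \eqref{one}, $d(\xi,K)=\lim\E\Phi$, where $\Phi=U_K'(y)\Psi[U_K]$.

\emph{Case 1: $a\to0$, or $\kappa\to0$, or $\kappa\to\infty$.} We bound $U_K'(y)$ by $\tanh bK$, and use \eqref{identity} and \eqref{flat}:
\[
c\,d(\xi,K)\le\frac{2aK}{\sqrt p}\tanh(bK)\,D+\ec\hat K^2D_1 .
\]
The coefficient of $D$ exceeds $w(K)$ by at most $Ca\min(\kappa,1/\kappa)\hat K^2$, because $\tanh x\le x$ and $1-\mathcal L(x)\le1/x$. This proves \eqref{star}.

\emph{Case 2: $a$ and $\kappa$ have positive finite limits.} Now $p\sim c/\log c$, $t=1/p$, and all exponential moments of $b|J|$ are bounded. Call a neuron \emph{firm} if its bare field exceeds $4p$, and \emph{soft} otherwise. Soft neurons have density $O(c^{-1/2})$ by Lemma \ref{local}(i). We shall show that the firm neighbours act as a random shift of the field that does not depend on the state.

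\emph{Step 1: firm neurons hardly fluctuate.} Let $\lambda=c^{-0.05}/\sqrt p$. For a regular triple,
\begin{equation}\label{mgf}
c\,\E(e^{\lambda(J-u)}-1)\le Cc^{0.41}.
\end{equation}
Indeed, replacing $u$ by $J\tau$ costs $O(c^{0.35})$, and what remains is at most $Cc\,\P(\tau\ne1)(\lambda+\lambda^2p)$. It follows that $\P(H_r-h_r>p)\le\exp(-c^{0.45-o(1)})$. If $H_r+J>4p$ and $H_r-h_r\le p$, then $h_r+z>p$, and $bp=c^{1/2-o(1)}$. So \eqref{identity} with $F=\mathbf 1\{H>4p\}\tanh bh$ gives, for every type,
\begin{equation}\label{VF}
\limsup\E V_0\mathbf 1\{0\mbox{ is firm}\}\le bD\,e^{-c^{0.44}} .
\end{equation}

\emph{Step 2: freezing the firm neighbours.} Insert neuron $0$. From now on $G$, $m_j(s)$ and firmness refer to the system before the insertion. Put $\theta_j=\tanh bJ_j$ and $\psi_\pm(s)=\sum_j\log(1\pm\theta_jm_j(s))$. Up to errors that vanish along the stable sequence,
\[
P_\pm\propto e^{\psi_\pm}G,\qquad 2bh=\psi_+-\psi_-,\qquad e^{2by}=\frac{\int e^{\psi_+}dG}{\int e^{\psi_-}dG}.
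\]
Draw $s_0$ from $G$. A tilde will mean that $m_j(s)$ has been replaced by $m_j(s_0)$ for all firm $j$. Then
\[
\tilde h(s)=h_{\rm f}+h_{\rm s}(s),\qquad \tilde y=h_{\rm f}+y_{\rm s},\qquad h_{\rm f}=\sum_{j\ \rm firm}U_{J_j}(h_j(s_0)),
\]
where $h_{\rm s}$, $y_{\rm s}$, $\tilde P_\pm$ and $\tilde\Psi$ depend only on the soft neighbours. We claim that
\begin{equation}\label{errors}
\limsup\E\Bigl[|\Phi-\tilde\Phi|+|\Psi-\tilde\Psi|+\tilde\Psi e^{-ty_{\rm s}}\mathbf 1\{y_{\rm s}<-c^{-0.01}p\}\Bigr]\le c^{-2}D .
\end{equation}
It is essential that this error is proportional to $D$.

Draw six further states $s_1,\dots,s_6$ from $G$. Let $\delta_j$ be the oscillation of $m_j$ over the seven states, and let $e_j$ be the larger of the oscillations of $\log(1\pm\theta_jm_j)$. Then $e_j\le\min(2b|J_j|,e^{2b|J_j|}\delta_j)$. Put $Q=\sum_je_j$ and $Q_{\rm f}=\sum_{j\ \rm firm}e_j$. We have
\[
\Psi[F]=\int_{-1}^1\Cov_v(F(h),bh)\,dv ,
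\]
where $\Cov_v$ is taken under the law proportional to $e^{(\psi_++\psi_-)/2+vbh}G$.

Interpolate linearly from $\tilde\psi_\pm$ to $\psi_\pm$ and differentiate $b\Phi$. The first two derivatives of $bU_K$ with respect to $bh$ are bounded. At each of the seven states $|\psi_\pm-\tilde\psi_\pm|\le Q_{\rm f}$, and $bh$ oscillates by at most $Q$. Each term of the derivative is therefore an average, over at most three tilted states, of a quantity bounded by $C(Q+Q^2)Q_{\rm f}$. By Jensen's inequality a tilted density $e^{\psi(s)}/\int e^\psi dG$ is at most $\int e^{\psi(s)-\psi(s')}dG(s')$. So each tilted state costs one extra state and a factor $e^Q$. The same applies to $b\Psi$. Hence
\begin{equation}\label{QQ}
\E|\Phi-\tilde\Phi|+\E|\Psi-\tilde\Psi|\le Cb^{-1}\,\E\,e^{4Q}QQ_{\rm f}.
\end{equation}

Given the system and the states, the neighbours form a Poisson process. Writing $\E_j$ for the average over one uniform neuron, the conditional expectation of $e^{4Q}Q^2$ is at most
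\[
2c^2\,\E_j[e^{20b|J_j|}\delta_j^2]\;\exp\bigl(c\,\E_j(e^{4e_j}-1)\bigr).
\]
The same holds for $e^{4Q}Q_{\rm f}^2$, with the first average restricted to firm $j$. By (S2), $\E_j\delta_j\le Cc^{-0.61}$ with probability tending to one. H\"older's inequality then bounds the exponent by $c^{0.4}$. The mean of $\delta_j^2$ over the states is at most $CV_j$. We apply \eqref{V} and \eqref{VF} type by type, and then the Cauchy--Schwarz inequality. This bounds the upper limit of \eqref{QQ} by $Cc^2\exp(c^{0.4}-\frac12c^{0.44})D$.

For the last term of \eqref{errors}, Jensen's inequality gives $y_{\rm s}\ge\int h_{\rm s}\,d\tilde P_-$. Thus, as before,
\[
\E\tilde\Psi e^{-\lambda y_{\rm s}}\le Cb^{-1}\,\E\,e^{3Q-\lambda h_{\rm s}(s_1)}Q^2 .
\]
We have $|U_J(h)-J\tau|\le b^{-1}e^{2b|J|}|\tanh bh-\tau|$ for $\tau=\pm1$. By (S2) and H\"older's inequality, the triple $(J_j,\tau_j,U_{J_j}(h_j(s)))$ is therefore regular in the limit, given the system and $s$. The argument for \eqref{mgf} shows that the factor $e^{-\lambda h_{\rm s}}$ adds at most $Cc^{0.41}$ to the Poisson exponent. So $\limsup\E\tilde\Psi e^{-\lambda y_{\rm s}}\le\exp(Cc^{0.41})D$. On the event in \eqref{errors}, $e^{-ty_{\rm s}}\le e^{-\lambda y_{\rm s}}\exp(-c^{0.43})$. This proves \eqref{errors}.

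\emph{Step 3: averaging over the shift.} Condition on the system, on $s_0$ and on the soft neighbours. Then $h_{\rm f}$ is a regular sum in the limit, as one sees by putting $u=\tau=0$ for soft neurons. Moreover
\[
\tilde\Phi=\int(d\tilde P_+-d\tilde P_-)(s)\int_0^{h_{\rm s}(s)-y_{\rm s}}\!dx\;U_K'(\tilde y)\,U_K'(\tilde y+x).
\]
The measure $d\tilde P_+-d\tilde P_-$ has the sign of $h_{\rm s}(s)-y_{\rm s}$. So this is an integral against a positive measure of total mass $\tilde\Psi$. The function $g=U_K'(\cdot)U_K'(\cdot+x)$ is log-concave and at most $U_K'$. By Cauchy--Schwarz, $\int g\le\int U_K'^2$. Hence \eqref{upper} bounds the conditional mean of $c\tilde\Phi$ by
\[
e^{-ty_{\rm s}}\,[w(K)+\ec\hat K^2]\,\tilde\Psi .
\]
Outside the event in \eqref{errors}, $e^{-ty_{\rm s}}\le1+\ec$. Together with \eqref{errors} and $\lim\E\Psi\le D$, this proves \eqref{star}.
\end{proof}

\begin{lemma}\label{tree}
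Suppose $\E V_0\to0$ in a stable sequence. Then $\nu_{\xi,K}$ does not depend on $K$, and its field marginals $W_\xi$ form a retrieval solution. The ball of radius $k$ around a uniform neuron, with its spin law, converges to the Ising model on the typed Poisson tree of depth $k$, with independent fields from $(W_\xi)$ on the vertices at depth $k$.
\end{lemma}

\begin{proof}
At uniformly chosen neurons, $m_j(s)$ is asymptotically independent of $s$. By (S2) their spins are then independent without conditioning, and insertions do not change $G$. By (S1) and (S3) their fields are independent, with laws $\nu_{\xi,K}$ for every $K$. Equation \eqref{two} becomes \eqref{rs}, jointly with $\tau$, and Lemma \ref{probe} gives \eqref{retr}. For the last claim, remove the interior of the ball one neuron at a time, using (S1).
\end{proof}

\section{Calculation of the Free Energy}

\subsection{Uniqueness of the RS Order Parameter}

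The next lemma gives uniqueness, and also endogeny in the sense of \cite{AB}.

\begin{lemma}\label{unique}
Let $\Lambda\le1-\varepsilon$, with $T=0$ allowed, and let $c$ be large. Let $W,W'$ be retrieval solutions. On one typed Poisson tree, run \eqref{rs} twice from depth $k$, with independent initial fields drawn from $W$ and from $W'$. Then the fields at the root satisfy $\E(h-h')^2\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Consider a vertex of type $\xi$, at least two levels above the initial fields. For a child put $\eta=U_J(h)-U_J(h')$, and define
\[
v(\xi)=c\,\E\eta^2,\qquad \mu(\xi)=c\,\E\eta,\qquad
R=\max_\xi\bigl[c\,\E\hat J\eta^2+(c\,\E\hat J|\eta|)^2\bigr].
\]
The two fields at the vertex differ by $\delta=\sum_j\eta_j$, and $\E\delta^2=v+\mu^2\le R$. Their convex combinations $h_r$ are regular sums. For $g$ as in Lemma \ref{local} and $|z|\le p$, the Mecke formula for one and for two points, combined with \eqref{flat}, gives
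\[
c\,\E\,\delta^2g(h_r+z)\le(v+\mu^2)\frac a{\sqrt p}\int g+\ec\hat K^2\hat zR .
\]
The difference that the vertex sends through a bond $K$ is $\eta_K=\delta\int_0^1U_K'(h_r)\,dr$. By Cauchy--Schwarz and \eqref{flat},
\begin{gather}
c\,\E\eta_K^2\le w(K)(v+\mu^2)+\ec\hat K^2R,\qquad
c\,\E|\eta_K|\le C\hat K^2\sqrt{v+\mu^2+\ec R},\label{step}\\
c\,|\E(\eta_K-\eta_{K-2})|\le\ec\hat K\sqrt R .\label{lip}
\end{gather}
For \eqref{lip} we used $U_K'-U_{K-2}'=U_1'(\cdot+K-1)+U_1'(\cdot-K+1)$ and $a/\sqrt p\to0$.

The mean at the next level is $\mu_{\rm new}(\xi)=\E F_{\xi'}(\xi\cdot\xi')$, where $F_{\xi'}(K)=c\,\E\eta_K$ is computed at type $\xi'$ and is odd in $K$. Expand
\[
F_{\xi'}(x_1+\dots+x_p)=\sum_{I\subseteq\{1,\dots,p\}}f_{\xi'}(|I|)\prod_{l\in I}x_l ,\qquad x\in\{-1,1\}^p .
\]
Characters with a given $|I|$ are orthonormal on the set of types. We apply Parseval's identity in $\xi$, and Bessel's inequality in $\xi'$ for each value of $|I|$. With \eqref{lip} this gives
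\[
\|\mu_{\rm new}\|_2^2\le\E\sum_{l\ge1}f_{\xi'}(l)^2\le\E\sum_{I\ni1}f_{\xi'}(|I|)^2
=\tfrac14\E[F_{\xi'}(J)-F_{\xi'}(J-2)]^2\le\ec R .
\]
In the last average $J$ is independent of $\xi'$. Norms refer to a uniform type.

Put $\bar v=\max_\xi v$ and $n=\|\mu^2\|_2\le\|\mu\|_2\sqrt R$. From \eqref{step}, \eqref{w} and the last display,
\[
\bar v_{\rm new}\le\Lambda\bar v+Cn+\ec R,\qquad R_{\rm new}\le C(\bar v+n)+\ec R,\qquad n_{\rm new}\le\ec R .
\]
For $\ec=0$ the matrix of this system has eigenvalues $\Lambda,0,0$. Its spectral radius is thus below one for large $c$, and $R$ decays geometrically.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

By Proposition \ref{contract} and \eqref{V}, Lemma \ref{tree} applies to every stable sequence. Stable sequences exist by Proposition \ref{stable}, so a retrieval solution exists. It is unique by Lemma \ref{unique}. Multiplying all types coordinatewise by a fixed type preserves the couplings and maps retrieval solutions to retrieval solutions. Hence $W_\xi=W$.

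Choose $\bar m_i$ to be the conditional mean of the root magnetization given the tree of depth $k$ around $i$, with boundary fields from $W$. Put $\bar m_i=0$ if the ball is not a tree. By Lemma \ref{tree}, $X$ has the same limit $x_k$ in every stable sequence. By Lemma \ref{unique} with $W'=W$, we have $x_k\to0$. Proposition \ref{stable} now gives, in the original model,
\[
\limsup_{N\to\infty}\frac1N\sum_i\E\Bigl\bra\bigl(\bra\sigma_i\,|\,\sigma_S\ket-\bar m_i\bigr)^2\Bigr\ket\le x_k
\]
for every $\gamma_N\to0$ with $N\gamma_N\to\infty$. Since $\gamma_N$ may decrease arbitrarily slowly, $\Delta=0$. The pinning lemma then gives asymptotic independence. The magnetizations are approximated by local functions, so their empirical laws converge as stated.

For the free energy we use the scheme of \cite{ASS}. Let $Z_N$ be the partition function of the retrieval state. Start from $N$ neurons with bond probability $c/(N+1)$. This network differs from ours by $o(1)$ in total variation. Adding one neuron produces $Z_{N+1}$, while adding asymptotically Poisson$(c/2)$ bonds produces $Z_N$. The cut-off matters only on the exceptional event of Lemma \ref{apriori}. That event contributes $o(1)$, because the increments are $O(\log N)$ in $L^2$. Therefore
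\begin{equation}\label{bethe}
\E\log\frac{Z_{N+1}}{Z_N}\to\E\log\sum_{\sigma=\pm1}\prod_j(1+\sigma\theta_jm_j)\cosh bJ_j-\frac c2\E\log[(1+\theta mm')\cosh bJ].
\end{equation}
Now $1+\sigma\theta m=e^{\sigma bU_J(h)}\sqrt{1-\theta^2m^2}$. With \eqref{rs}, the right side becomes that of \eqref{f}.

The Efron--Stein inequality gives $\Var\log Z_N=O(N)$. The $2p$ retrieval partition functions have the same law, and by Lemma \ref{apriori} they exhaust the full partition function. This completes the proof. \qed

\section{Loss of Purity beyond the AT Line}

We prove Theorem \ref{main}(b). Suppose that $\Lambda\ge1+\varepsilon$ and $\Delta=0$. Apply the construction of Proposition \ref{stable} with $\gamma_N=N^{-1/2}$ and $\bar m=0$. Then $\E V_0\to0$ in the original model. Since $N$ is chosen last, the same holds in the stable sequences. By Lemma \ref{tree}, $\Pi$ is supported on retrieval solutions.

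The readings are now samples of the original fields $b^{-1}\tanh^{-1}\bra\sigma_i\ket$. So $\Pi$ gives the limiting law of their empirical distributions along a subsequence. Asymptotic independence and these empirical distributions are unchanged by bounded changes of density \cite{BC}, and hence by removing the interior of a ball. The boundary of the ball is uniform in the remaining network. Along the subsequence, balls therefore converge to a mixture of the tree models of Lemma \ref{tree}.

Observe each vertex at depth $k$ of such a tree with probability $\gamma$. We shall bound from below the variance of the conditional root magnetization, for large $k$, uniformly in $\gamma$ and in the retrieval solution. This contradicts $\Delta=0$. We use linear estimators, as in \cite{EKPS}, with the tree and its fields regarded as known.

Say that a vertex $i$ has precision $\rho_i$ if some function $Y_i$ of the observed spins below $i$ has conditional mean $\sigma_i+{\rm const}$ and conditional variance at most $1/\rho_i$, given $\sigma_i$. At depth $k$, observed vertices have precision $\infty$ and the others have precision $0$. For a child $j$ of $i$, and given $\sigma_i$, the variable $Y_j$ has mean $U_{J_j}'(h_j)\sigma_i+{\rm const}$ and variance at most $1+1/\rho_j$. The children are conditionally independent. So $i$ has precision $\sum_jx_j$ whenever $0\le x_j\le U_{J_j}'(h_j)^2\rho_j/(1+\rho_j)$.

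Fix a large $L$ and a small $\eta$, and take
\[
x_j=\zeta\,\mathbf 1\{|J_j|\le L\sqrt p\}\,U_{J_j}'(h_j)^2\,\frac{\min(\rho_j,\eta)}{1+\eta}\le\eta .
\]
The factor $\zeta\in(0,1]$ depends on the level and on the type of the parent. We choose it so that $q=c\,\E x_j$ is the same for all parent types. We can start with some $q>0$, as small as we like.

For numbers $x_j\in[0,\eta]$ one has $\min(\sum_jx_j,\eta)\ge\sum_jx_j-\eta^{-1}\sum_{j\ne l}x_jx_l$. The Mecke formula and \eqref{flat} then give, for $|K|\le L\sqrt p$,
\[
c\,\E\,U_K'(h_i)^2\min(\rho_i,\eta)\ge(w(K)-\ec)q-C_Lq^2/\eta .
\]
By \eqref{w} we can choose $L$, $\eta$ and $q_*>0$, independent of $\gamma$, such that any value $q\le q_*$ can be followed at the next level by $\min(q_*,(1+\varepsilon/2)q)$. For large $k$ the root thus has $\E\rho=q_*$ and $\E\rho^2\le\eta q_*+q_*^2$. Hence $\rho\ge q_*/2$ with probability bounded away from zero.

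By Cauchy--Schwarz, the variance of the conditional root magnetization is at least $(1-\tanh^2bh)^2/(1+1/\rho)$. Since $|h|\le\sum_j|J_j|$, its mean has a positive lower bound that does not depend on $\gamma$ or on the solution. \qed

\section{The Ground State}

The statements of Theorem \ref{zero} about $T>0$ follow from Theorem \ref{main} and \eqref{Lambda}. Now assume $c/p\ge\log(4c/\pi^2)+\varepsilon$ and let $T\downarrow0$ at fixed $c$. The laws $W$ are tight, and $U_K$ converges uniformly. Every limit point is therefore a retrieval solution at $T=0$. By Lemma \ref{unique} there is only one.

To see that it lives on the integers, put
\[
n_0=c\,\P(U_J(h)\notin\mathbb Z),\qquad n_1=c\,\E\hat J\,\mathbf 1\{U_J(h)\notin\mathbb Z\}.
\]
If $U_K(h)$ is not an integer, then $|h|<|K|$ and some summand of $h$ in \eqref{rs} is not an integer. By the Mecke formula and \eqref{flat},
\[
c\,\P(U_K(h)\notin\mathbb Z)\le w(K)n_0+\ec\hat K^2n_1 .
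\]
As in Proposition \ref{contract}, this forces $n_0=0$. So $W$ has the discrete form assumed in \cite{WC}.

The free energy and the ground state energy per neuron differ by at most $T\log2$. Letting $T\downarrow0$ in \eqref{bethe}, we find that the ground state energy per neuron tends in probability to
\begin{multline}\label{ground}
e_0=-\frac1c\,\E\max_{\sigma=\pm1}\sum_j\bigl(|h_j+\sigma J_j|-|h_j|\bigr)\\
+\frac12\,\E\Bigl[\max_{\sigma,\sigma'=\pm1}(J\sigma\sigma'+h\sigma+h'\sigma')-|h|-|h'|\Bigr].
\end{multline}
This proves Theorem \ref{zero}. \qed

\section{Discussion}

For large finite $c$, the expectation of \cite{WC} that the RS ground state is exact at small load is correct for the energy, and `small' means $\alpha<1/(\log(4c/\pi^2)+o(1))$. The integer field ansatz and the absence of any dependence on the other patterns come out as consequences. Just above this load the retrieval state loses its purity at a temperature of order $(c\log c)^{-1/2}$. Recall is still almost perfect there: by Lemma \ref{apriori} the fraction of wrong bits is $O(c^{-1/2})$.

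The reason that the linear stability condition is sharp is visible in Step 3 of Proposition \ref{contract}. When the density of fields is flat, a finite change of state propagates no better than an infinitesimal one, because $\int U_K'(y)U_K'(y+x)\,dy$ is largest at $x=0$. This excludes a discontinuous transition ahead of the AT line.

Several questions remain open. We have not treated small $c$, loads of order one, or $T>c^{-1/4}$, and we have not examined the ground state entropy. Beyond the line, the overlap distribution and the free energy are unknown. The derivation of \eqref{identity} does not use the Hebbian form of the couplings, so it may help with the other synaptic kernels of \cite{WC}.

\appendix

\section{Proof of Lemma \ref{local}}

We have $t|J|\le1$, $t\sqrt p\to0$, and $t/b\le4T\log c\to0$. Also $\E e^{\pm tJ}=e^{\pm t}\cosh^{p-1}t=1+O(t)$. Put $M=\E e^{-th}$. By regularity,
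\[
\log M=c\,(\E e^{-tJ}-1)+O(tc^{0.51}+tc^{0.4}\sqrt p)\le-\tfrac12tc+\ec .
\]
Since $tc\ge\log c-A$, this gives the first bound in (i). For $g$ as in (ii), the function $g_t(x)=e^{tx}g(x)$ is log-concave. The convolution formula for $|U_K'|$ gives
\[
\sup g_t\le e,\qquad \int|g_t-g|\le C|K|\,t\,(|K|+1/b)\le\ec\sqrt p\,\hat K^2 .
\]
Let $\E_t$ denote the law tilted by $e^{-th}/M$. Then $\E g(h+z)=Me^{-tz}\,\E_tg_t(h+z)$. If $c/p\ge4\log c$, then $cM=O(1/c)$ and $a\to0$, and all claims follow.

Otherwise $t=1/p$, $p\to\infty$ and $\log M=-c/2p+\ec$. Thus $cM/\sqrt{2\pi c}=a+\ec$. Under $\E_t$ the sum is compound Poisson, with intensity multiplied by $e^{-tu}\in[1/e,e]$. Its mean is
\[
O(c/p+c^{0.51}+c^{0.4}\sqrt p)=o(\sqrt{cp}).
\]
The jumps divided by $\sqrt p$ tend to a standard Gaussian, with all moments. The characteristic function $\varphi$ of $h/\sqrt p$ therefore satisfies $\varphi(k/\sqrt c)\to e^{-k^2/2}$. It also satisfies $|\varphi(k)|\le e^{-\delta ck^2}$ on any fixed bounded interval, with $\delta>0$ depending on the interval.

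We conclude as in Stone's local limit theorem \cite{St}. For continuous integrable $\phi$ with compactly supported Fourier transform, inversion gives
\[
\sqrt{2\pi c}\;\E_t\phi(h/\sqrt p-x)=e^{-x^2/2c}\int\phi+o(1),
\]
uniformly in $x$. Indicators of intervals of length at most one can be approximated from above and below by such functions, in $L^1$. Summing, we get for every interval $I$
\[
\sqrt{2\pi c}\;\P_t(h\in I)\le|I|/\sqrt p+\ec(1+|I|/\sqrt p),
\]
and the matching lower bound for $I\subseteq[-5p,5p]$. This gives the second bound in (i).

The level sets of $g_t$ are intervals, and integrating over them gives \eqref{upper}. For the lower bound in \eqref{flat}, first restrict $g$ to $[-2p,2p]$. This loses at most $4|K|e^{-2bp}$ from its integral, and $bp\to\infty$. Finally $|e^{-tz}-1|\le\ec\hat z$ for $|z|\le3p$. \qed

\section{Proof of Lemma \ref{apriori}}

We condition on types with nearly uniform frequencies. The averages of bare fields used below have variance $O(1/N)$, so they may be replaced by their limits.

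Let $|B|\le\rho N$ with $\rho\ge1/c$, and let $J(B)$ be the sum of the couplings on bonds inside $B$. For $|\lambda|\le p^{-1/2}$, the logarithmic moment generating function of the centred $J(B)$ is at most
\[
\frac{c\lambda^2}{N}\sum_{i,j\in B}J_{ij}^2e^{|J_{ij}|/\sqrt p}\le CNc\lambda^2p\,\rho^{1.999},
\]
by H\"older's inequality. Take $|\lambda|=(cp\rho)^{-1/2}$ and a union bound over the at most $\exp(CN\rho^{0.999})$ sets. The deviations are then at most $CN\sqrt{cp}\,\rho^{1.499}$. The mean is $\frac{c}{2N}|\sum_{i\in B}\xi_i|^2+O(cp)\le CcN\rho^{3/2}$, since unit linear forms in $\xi$ have bounded fourth moments. Using dyadic $\rho$, we obtain simultaneously
\begin{equation}\label{JB}
|J(B)|\le CcN\rho^{1.499}\qquad(|B|\le\rho N,\ \ 1/c\le\rho\le1).
\end{equation}

Let $m=N^{-1}\sum_i\sigma_i\xi_i$. The same union bound with $\rho=1$ shows that the Boltzmann exponent is $\frac N{2T}(|m|^2+O(\sqrt\alpha))$, uniformly in $\sigma$. So $|m|^2\ge1-\ec$ outside a set of exponentially small weight relative to the first pattern. Up to $o(1)$ we have $\E|m\cdot\xi|\ge|m|^2=\E(m\cdot\xi)^2$. Hence $|m\cdot\xi|\to1$ in $L^2$, with bounded higher moments. As in \cite{FKN}, it follows that
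\[
2\Bigl(|m|^4-\sum_lm_l^4\Bigr)=\Var[(m\cdot\xi)^2]\to0 .
\]
So one overlap has modulus $1-\ec$ and the others are small. This proves the first claim. For the second, we may assume that $B=\{i:\sigma_i=-1\}$ has density $\rho\le\ec$.

Relative to the pattern, $B$ has weight $e^{-2b\mathcal E(B)}$, where $\mathcal E(B)=\sum_{i\in B}H_i-2J(B)$. Lemma \ref{local}(i) gives
\[
\E(0.005c-H)_+\le Ct^{-1}e^{-0.495tc}=o(c^{0.505}).
\]
For $\rho\ge c^{-0.49}$, this and \eqref{JB} give $\mathcal E(B)\ge0.003c\rho N$. Since $bc\ge c^{1/4}$, the cost exceeds the entropy $N\rho\log(e/\rho)$, and these sets are negligible.

Let $\rho\le c^{-0.49}$ and $B_0=\{i:H_i<0\}$. By \eqref{JB},
\[
\mathcal E(B)-\mathcal E(B_0)\ge\sum_{i\in B\triangle B_0}|H_i|-CNc^{0.266}.
\]
By Lemma \ref{local}(i), the density of neurons with $|H_i|\le c^{0.88}$ is at most $c^{-0.62+o(1)}$. If $|B\triangle B_0|>c^{-0.61}N$, the right side is therefore at least $Nc^{0.27}/4$. The weight relative to $B_0$ is then at most $\exp(-Nc^{-0.48}/2)$. There are at most $\exp(Nc^{-0.49}\log c)$ such sets. \qed

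\section{Proof of Lemma \ref{probe}}

At low temperature a single probe can change the state completely, so the lemma does not follow directly from (S2). We imitate the probe by bonds, to which (S2) does apply.

Put $J_0=\sqrt p\log c$ and $k=\lceil10\log c\rceil$. Let $v$ be a uniform neuron. Let $P^{\rm field}$ be the measure with an extra field $-\tau_vJ_0$ on $v$, and put $q_v=P^{\rm field}(\sigma_v\ne\tau_v)$. If $\tau_v=1$ and $|J|\le J_0$, then
\[
|U_J(h)-J|\le|J|\,[1-\tanh b(h-J_0)].
\]
The right side decreases in $h$. By \eqref{mix}, its mean under a probe $\pm J$ is at most its mean under the field $-J_0$, which is $2|J|q_v$. The case $\tau_v=-1$ is symmetric. The event $|J|>J_0$ is less likely than any power of $1/c$. So it suffices to prove $\limsup\E q_v\le c^{-0.605}$.

By Lemma \ref{local}(i) we may assume $|H_v|>kJ_0$, at a cost $c^{-1+o(1)}$. Fix a sign $\chi$ and consider the event $\tau_v=\chi$. The types whose coupling to $v$ satisfies $\sqrt p/10\le-\chi J\le J_0$ have density $\pi\ge1/C$. This is where $p\ge3$ is used. Insert bonds from $v$ to $k$ uniform neurons $i_1,\dots,i_k$ in this class, and call the resulting measure $P^{\rm bond}$.

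Let $\mathcal A$ be the event that $\sigma_{i_l}=1$ and that $H_{i_l}>J_0$ before the insertion, for all $l$. By (S2), only a fraction $O(c^{-1/2})$ of the neurons violate these conditions under $P^{\rm field}$. Averaging over the choice of the $i_l$ therefore gives
\[
q_v\le2\,\E_{i_1,\dots,i_k}P^{\rm field}(\sigma_v\ne\chi,\mathcal A)+o(1).
\]
On $\mathcal A$ the new bonds act on $v$ as an opposing field of strength at least $J_0$, and they change none of $\tau_v,\tau_{i_1},\dots,\tau_{i_k}$. Let $r$ be the $P^{\rm bond}$-probability that $\sigma\ne\tau$ at one of these $k+1$ neurons. When $\mathcal A$ is non-empty,
\[
P^{\rm field}(\sigma_v\ne\chi,\mathcal A)\le P^{\rm bond}(\sigma_v\ne\chi\,|\,\mathcal A)\le\min\Bigl(1,\frac r{1-r}\Bigr)\le2r .
\]

By (S1), we may compute $\E r$ by choosing $k$ of the $n_v$ existing neighbours of $v$ in the class, with a weight at most $(n_v/c\pi)^k$. This weight has bounded moments of every fixed order, because $n_v$ is asymptotically Poisson$(c\pi)$ and $k^2=o(c)$. Apart from a fraction that is exponentially small in $c$, neurons have $n_v\ge c\pi/2$ and degree at most $2c$. So by (S2) the unweighted probability that $\sigma\ne\tau$ at one of the chosen neurons is at most $Ckc^{-0.61}$. H\"older's inequality with exponent $200$ gives $\limsup\E r\le c^{-0.606}$. Summing over $\chi=\pm1$ completes the proof. \qed

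\begin{thebibliography}{99}\small
\bibitem{Ho} J J Hopfield, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
\bibitem{AGS} D J Amit, H Gutfreund and H Sompolinsky, Phys. Rev. Lett. 55 (1985) 1530.
\bibitem{WS} T L H Watkin and D Sherrington, Europhys. Lett. 14 (1991) 791.
\bibitem{WC} B Wemmenhove and A C C Coolen, Finite connectivity attractor neural networks, arXiv:cond-mat/0304282.
\bibitem{AT} J R L de Almeida and D J Thouless, J. Phys. A 11 (1978) 983.
\bibitem{To} F L Toninelli, Europhys. Lett. 60 (2002) 764.
\bibitem{Lo} P Lopatto, Replica symmetry up to the de Almeida--Thouless line in the Sherrington--Kirkpatrick model, arXiv:2604.11921.
\bibitem{Ali} A Ali, J Boursier, H-B Chen, F-H Ho, V Issa and J-C Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.
\bibitem{BG} A Bovier and V Gayrard, J. Stat. Phys. 72 (1993) 79.
\bibitem{GT} F Guerra and F L Toninelli, J. Stat. Phys. 115 (2004) 531.
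\bibitem{CO} A Coja-Oghlan, C Efthymiou, N Jaafari, M Kang and T Kapetanopoulos, Charting the replica symmetric phase, arXiv:1704.01043.
\bibitem{BCS} R Biswas, W-K Chen and A Sen, On the replica symmetric solution in general diluted spin glasses, arXiv:2410.15599.
\bibitem{PT} D Panchenko and M Talagrand, Probab. Theory Relat. Fields 130 (2004) 319.
\bibitem{OA} OpenAI, The M\'ezard--Parisi formula for diluted spin glasses, preprint (2026), github.com/openai/math.
\bibitem{PS} V Paliy and Y Sohn, Rapid mixing within a phase for Ising models, arXiv:2610.23777.
\bibitem{PRR} G Parisi, F Ricci-Tersenghi and T Rizzo, Diluted mean-field spin-glass models at criticality, arXiv:1401.1729.
\bibitem{FK} M Formentin and C K\"ulske, Electron. Commun. Probab. 14 (2009) 587.
\bibitem{AC} M Aizenman and P Contucci, J. Stat. Phys. 92 (1998) 765.
\bibitem{Mo} A Montanari, Eur. Trans. Telecommun. 19 (2008) 385.
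\bibitem{AB} D J Aldous and A Bandyopadhyay, Ann. Appl. Probab. 15 (2005) 1047.
\bibitem{ASS} M Aizenman, R Sims and S L Starr, Phys. Rev. B 68 (2003) 214403.
\bibitem{BC} V Bapst and A Coja-Oghlan, Random Struct. Algorithms 49 (2016) 694.
\bibitem{EKPS} W Evans, C Kenyon, Y Peres and L J Schulman, Ann. Appl. Probab. 10 (2000) 410.
\bibitem{St} C Stone, Ann. Math. Statist. 36 (1965) 546.
\bibitem{FKN} E Friedgut, G Kalai and A Naor, Adv. Appl. Math. 29 (2002) 427.
\end{thebibliography}

\end{document}
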